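# A nucleation barrier in the microcanonical stochastic block model for planted networks of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree-corrected microcanonical stochastic block model learns the degrees in each group through a hyperprior that counts integer partitions. Its cost is sublinear, and is usually regarded as harmless. Here we ask what it does to the Markov chains that sample the posterior. We consider networks with two equal planted groups, $N$ nodes, $E$ edges, mean degree $\ln^{13}N\le d\le N/\ln^5N$, and any fixed signal-to-noise ratio. We prove that a single-node sampler started from one group needs
$$\exp\Big[(1+o(1))\,\pi\sqrt{2d/3}\,\big(\sqrt s+\sqrt{N-s}-\sqrt N\big)\Big]$$
steps to place $s$ nodes outside the largest group, for $d\ln^4N\le s\le\delta N$ and a constant $\delta>0$. The number of groups is unrestricted, and the prior for the edge counts may be flat or nested. When the signal amplitude exceeds four times the detectability threshold, the mixing time is at least $\exp(c\sqrt E)$, and an excursion from one group reaches a partition correlated with the planted one with probability $\exp[-\Theta(\sqrt E)]$. Without degree correction, the same probability is at least $N^{-O(1)}$.

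## I. Introduction

Bayesian inference with the stochastic block model (SBM) determines from the data both the groups of a network and their number. In practice the posterior is explored by a Markov chain. A prior therefore has two roles: it decides which partitions are plausible, and it shapes the paths between them.

In this work we study the second role for the degree hyperprior that Peixoto [1] introduced for the degree-corrected SBM (DC-SBM) [2]. It charges a large group with $m$ half-edges about $\pi\sqrt{2m/3}$ nats for its degree histogram. Ref. [1] observes that this is small compared with the terms that are linear in the size of the group. However, a new group must grow from a single node, and we will see that the linear terms cancel while it is small. What remains acts like the surface tension of a two-dimensional droplet. For planted networks with a fixed signal-to-noise ratio and at least polylogarithmic degree, we compute the resulting nucleation time, including the constant in its exponent. For a strong enough signal, we also show that the model without degree correction (NDC-SBM) has a barrier of only $O(\ln N)$ nats between one group and the planted structure.

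It is known from simulations that single-node moves can fail to equilibrate the number of groups, and this motivated merge-split moves [3]. We know of no rigorous estimate of the obstacle. Zhuo and Gao [4] prove rapid mixing with a known number of groups, a strong signal and a good starting point. Liu *et al.* [5] obtain weak recovery with a related chain for an Ising model of fixed temperature. In neither setting must a group be created. Papamichalis and Ruane [6] analyze how degree priors change the partition preferred by the posterior, which is an equilibrium question.

Our arguments build on several earlier ideas. A bottleneck in the size of a growing set goes back to Jerrum [7], and the separation of light and heavy terms in a quadratic form to Kahn and Szemerédi [8]. We join overlapping distributions as in Ref. [9], and trade a planted direction for an external field as in Refs. [5, 10]. The main new step is a likelihood bound showing that a small set of nodes cannot profit from the planted structure, however it is subdivided.

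We define the model and the sampler in Sec. II, and compute the cost of a droplet in Sec. III. In Sec. IV we obtain the nucleation time, and in Sec. V the probability of reaching the planted structure. Sec. VI contains a discussion, and the appendices supply the probabilistic estimates.

## II. The model and its sampler

### A. Posterior weights

Let $\boldsymbol A$ be a multigraph with degrees $k_i$ and $M=2E$ half-edges, where $A_{ii}$ is twice the number of loops at $i$. A partition $\boldsymbol b$ has $B$ nonempty groups. Group $r$ has $n_r$ nodes, of which $\eta^r_k$ have degree $k$, and $\eta_k=\sum_r\eta_k^r$. There are $e_{rs}$ edges between groups $r$ and $s$, counted twice if $r=s$, and $e_r=\sum_se_{rs}$.

The model of Ref. [1] draws $\boldsymbol b$ with probability $\frac{\prod_rn_r!}{N!}\binom{N-1}{B-1}^{-1}\frac1N$, then $\boldsymbol e$, then $\boldsymbol k$, and finally a uniform pairing of half-edges with these counts. The degree priors of the DC-SBM and NDC-SBM are, respectively,
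$$\prod_r\frac{\prod_k\eta_k^r!}{n_r!\,q(e_r,n_r)}\qquad\text{and}\qquad\prod_r\frac{e_r!}{n_r^{e_r}\prod_{i\in r}k_i!},\tag{1}$$
where $q(m,n)$ counts the partitions of the integer $m$ into at most $n$ parts.

The flat prior $P(\boldsymbol e|B)$ is uniform over all matrices with $E$ edges. The nested prior generates $\boldsymbol e$ from a hierarchy of further SBMs, and in that case $P(\boldsymbol e|B)$ denotes the sum over the upper levels. We use only two of its properties: $\sum_{\boldsymbol e}P(\boldsymbol e|B)\le1$, and two groups under a single parent receive half of their flat probability.

We measure posterior probabilities relative to the partition $\boldsymbol o$ with one group. For the DC-SBM and NDC-SBM this gives the weights
$$W(\boldsymbol b)=\binom{N-1}{B-1}^{-1}\frac{P(\boldsymbol e|B)}{\pi_{\boldsymbol b}(\boldsymbol e|\boldsymbol k)}\,\frac{\prod_{r,k}\eta^r_k!}{\prod_k\eta_k!}\,\frac{q(M,N)}{\prod_rq(e_r,n_r)},\tag{2}$$
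$$W_{\rm N}(\boldsymbol b)=\binom{N-1}{B-1}^{-1}\frac{P(\boldsymbol e|B)}{\pi_{\boldsymbol b}(\boldsymbol e)}\,\frac{\prod_rn_r!}{N!}.\tag{3}$$
Here $\pi_{\boldsymbol b}(\boldsymbol e|\boldsymbol k)$ is the probability that a uniform pairing of all half-edges has counts $\boldsymbol e$. Likewise, $\pi_{\boldsymbol b}(\boldsymbol e)$ is the probability of these counts for $E$ edges with independent uniform endpoints.

### B. Local samplers

By a *local sampler* we mean a Markov chain $T$ on partitions, with their hierarchies in the nested case, such that:

1. It is reversible with respect to the posterior weights.
2. Each step changes the partition of the nodes by moving at most one node.
3. If $\boldsymbol b,\boldsymbol b'$ have at most two groups (under a single parent) and differ by one node, then $W(\boldsymbol b)T(\boldsymbol b,\boldsymbol b')\ge N^{-C}\min\{W(\boldsymbol b),W(\boldsymbol b')\}$.

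For the NDC-SBM, $W$ is replaced by $W_{\rm N}$. The Metropolis-Hastings rule has the last property whenever these moves are proposed with probability $N^{-O(1)}$, as they are in Ref. [1].

We identify states that differ only by their labels. Such a state may be counted once, or once per labeling [12]. Our results hold for both conventions, because our upper bounds on weights count all labelings and our lower bounds count one.

Let $\mathcal T$ be a set of states not containing $\boldsymbol o$. We write $p_{\rm esc}(\mathcal T)$ for the probability that the chain started at $\boldsymbol o$ reaches $\mathcal T$ before returning to $\boldsymbol o$. Since $W(\boldsymbol o)=1$, the Dirichlet principle [13] gives
$$p_{\rm esc}(\mathcal T)=\min_f\ \frac12\sum_{\boldsymbol b,\boldsymbol b'}W(\boldsymbol b)T(\boldsymbol b,\boldsymbol b')[f(\boldsymbol b)-f(\boldsymbol b')]^2,\tag{4}$$
over functions with $f(\boldsymbol o)=0$ and $f=1$ on $\mathcal T$. The mean time to reach $\mathcal T$ satisfies [13]
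$$\langle\tau_{\mathcal T}\rangle\le\frac{1}{p_{\rm esc}(\mathcal T)}\sum_{\boldsymbol b\notin\mathcal T}W(\boldsymbol b).\tag{5}$$

### C. Planted networks

Let $N$ be even, and let $\boldsymbol\sigma\in\{\pm1\}^N$ be uniform subject to $\sum_i\sigma_i=0$. Given $\boldsymbol\sigma$, the numbers of edges between nodes $i\le j$ are independent Poisson variables with means
$$\omega_{ij}=\frac dN\,\frac{1+\lambda\sigma_i\sigma_j}{1+\delta_{ij}},\qquad\lambda=\frac a{\sqrt d}.$$
Throughout the paper, the amplitude $a>0$ is fixed and
$$\ln^{13}N\le d\le N/\ln^5N.\tag{6}$$
The signal-to-noise ratio is $a^2$, and the detectability threshold is $a=1$ [14].

We write $\mathbb P,\mathbb E$ for this ensemble and $\mathbb P_0,\mathbb E_0$ for the one with $\lambda=0$. Conditioned on the degrees, the latter is the uniform pairing. "With high probability" (w.h.p.) refers to the network as $N\to\infty$. The positive constants $c,C$ may depend on $a$ and on the exponent in property 3, and may change between lines.

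Appendix A defines an event $G$ that holds w.h.p. With $\boldsymbol Y=\boldsymbol A-\mathbb E[\boldsymbol A|\boldsymbol\sigma]$, it includes the bounds
$$\max_i|k_i-d|\le3\sqrt{d\ln N},\qquad\|\boldsymbol Y\|\le3\sqrt d.\tag{7}$$
Hence $e_r=(1+o(1))n_rd$ for all groups of all partitions. The degrees lie in a fixed set of $D\le7\sqrt{d\ln N}$ values.

## III. The cost of a droplet

We call the nodes outside a largest group the *droplet*, and denote their number by $s(\boldsymbol b)$. The droplet may consist of any number of groups. Let $Z_s$ be the sum of $W(\boldsymbol b)$ over labeled partitions with $s(\boldsymbol b)=s$, and define
$$\Delta(s)=c_0\sqrt d\,\big(\sqrt s+\sqrt{N-s}-\sqrt N\big),\qquad c_0=\pi\sqrt{2/3}.$$
For $s\le N/2$ this function is increasing and of order $\sqrt{sd}$.

**Theorem 1.** *For the networks of Sec. II C, with either prior for $\boldsymbol e$, there is $\delta=\delta(a)>0$ such that w.h.p. $Z_s\le N^C$ for all $s\le\delta N$, and*
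$$\ln Z_s=-(1+o(1))\Delta(s)\quad\text{uniformly for }d\ln^4N\le s\le\delta N.$$

The rest of this section proves the theorem.

### A. Integer partitions

The number $p(m)$ of all partitions of $m$ lies within constant factors of $m^{-1}\exp(c_0\sqrt m)$ [15]. By conjugation, at most $\sum_{j>n}p(m-j)\le Cm\exp[c_0\sqrt m-c_0n/(2\sqrt m)]$ of them have more than $n$ parts. So, for large $m$,
$$p(m)/2\le q(m,n)\le p(m)\qquad\text{if }n\ge2\sqrt m\ln m.\tag{8}$$
On $G$ this applies to every group with at least $d\ln^3N$ nodes.

An integer partition corresponds to at most $n!$ ordered sums of $n$ nonnegative terms, so we also have
$$q(m,n)\ge\frac{m^{n-1}}{n!\,(n-1)!}\ge\Big(\frac m{n^2}\Big)^{n-1}.\tag{9}$$
Since $q$ increases with $n$, it follows that $\ln q(m,n)\ge c\min(n,\sqrt m)$ when both arguments are large.

### B. Small droplets do not profit from the planted structure

Under $\mathbb P_0$, averaging Eq. (2) cancels the factor $1/\pi_{\boldsymbol b}$. The following bound, proved in Appendix B, transfers such averages to the planted ensemble.

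**Lemma 1.** *There are $C_1,\delta_1>0$, depending only on $a$, with the following property for large $N$. Let $\boldsymbol b$ be a fixed partition with $s(\boldsymbol b)\le\delta_1N$, having $I$ groups of one node and $J$ other groups. Every nonnegative function $f$ of the degrees and of the edge counts of $\boldsymbol b$ satisfies*
$$\mathbb E[f\,1_G]\le N^{C_1J}\exp(C_1I)\,\mathbb E_0[f].$$

We choose $\delta\le\min(\delta_1,1/8)$ such that $4\delta\exp(C_1)\le\exp(-1)$.

### C. Upper bound

Call a group *small* if it has at most $d^{3/4}$ nodes. For each $\boldsymbol b$, we apply Lemma 1 to the refinement that breaks all small groups into single nodes. We take $f$ to be $W(\boldsymbol b)$ times the indicator of the degree bound in Eq. (7). This costs $\exp(C_1)$ for each node in a small group, and $N^{C_1}$ for each remaining group.

Now fix the degrees. Averaging over the pairing replaces $P(\boldsymbol e|B)/\pi_{\boldsymbol b}$ by a sum of $P(\boldsymbol e|B)$ over the possible $\boldsymbol e$. Summing over partitions with given histograms $\eta^r_k$ cancels the ratio of factorials in Eq. (2). There are at most $B\binom{s}{B-1}$ vectors of group sizes, and
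$$B\binom s{B-1}\binom{N-1}{B-1}^{-1}\le(4\delta)^{B-1}.$$
Since $P(\boldsymbol e|B)$ sums to at most one, we may now fix all $n_r$ and $e_r$. It remains to sum over the histograms of the droplet groups, which determine that of the largest group.

Put $\zeta=c_0\sqrt{d/\max(s,d\ln^4N)}$, so that $\zeta\le c_0/\ln^2N$. We claim that each droplet group, with $n$ nodes and $m$ half-edges, contributes at most $\exp[-(1-o(1))\zeta n]$.

A small group has at most $(D+n)^{n-1}/(n-1)!$ histograms with sum $m$. By Eq. (9), its contribution is at most
$$4\delta\exp(C_1n)\Big[\frac{n(D+n)}m\Big]^{n-1}\le4\delta\exp(C_1n)\,(4d^{-1/4})^{n-1}\le\exp(-n).$$

Any other droplet group contributes at most $N^{C_1}(N+1)^D/q(m,n)$. The logarithm of the numerator is $o(d^{3/4})$, whereas $\ln q(m,n)\ge cd^{3/4}$, so the numerator is negligible. If $n<d\ln^3N$, then $\ln q(m,n)\ge cn/\ln^{3/2}N\ge\zeta n$. Otherwise Eq. (8) gives $\ln q(m,n)=(1+o(1))c_0\sqrt{nd}$, and $c_0\sqrt{nd}\ge\zeta n$ because $n\le s$. This proves the claim.

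For the largest group, labeled $0$, Eq. (8) gives $q(M,N)/q(e_0,n_0)\le N^C\exp[c_0(\sqrt M-\sqrt{e_0})]$. Using $M-e_0=(1+o(1))sd$ and summing over $B$, we obtain
$$\mathbb E[Z_s1_G]\le N^C\exp\Big[-(1-o(1))\zeta s+(1+o(1))c_0\sqrt d\,\big(\sqrt N-\sqrt{N-s}\big)\Big].$$
For $s\ge d\ln^4N$ the exponent is $-(1-o(1))\Delta(s)$. For smaller $s$ it is negative, because $\sqrt{d/N}=o(\zeta)$. Markov's inequality and a union bound over $s$ give both upper bounds.

### D. Lower bound

Let $\varpi_r$ be the probability of the histogram of group $r$ when its half-edges are assigned independently and uniformly to its nodes. Let $\varpi$ be the same quantity for the whole network. From Eq. (1),
$$\frac{W(\boldsymbol b)}{W_{\rm N}(\boldsymbol b)}=\frac{\varpi\,q(M,N)}{\prod_r\varpi_r\,q(e_r,n_r)}\ge\frac{\varpi\,q(M,N)}{\prod_rq(e_r,n_r)}.$$
We have $\varpi=\mathbb P_0(\boldsymbol\eta|M)\ge\mathbb P_0(\boldsymbol\eta)$, and at most $(N+1)^D$ histograms are compatible with Eq. (7). Lemma 1 for $\boldsymbol b=\boldsymbol o$ therefore gives $\mathbb P(G,\ \varpi\le t)\le N^{C_1}(N+1)^Dt$. Hence $\varpi\ge\exp(-CD\ln N)$ w.h.p.

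Together with Eq. (8) and $q\le p$, this shows that w.h.p. every partition with at most two groups satisfies
$$W(\boldsymbol b)\ge W_{\rm N}(\boldsymbol b)\exp\big[-(1+o(1))\Delta(s(\boldsymbol b))-CD\ln N\big].\tag{10}$$
For the same partitions, Eq. (3) gives
$$W_{\rm N}(\boldsymbol b)\ge\frac{N^{-C}}{\pi_{\boldsymbol b}(\boldsymbol e)}\binom N{s(\boldsymbol b)}^{-1}\ge N^{-C}\binom N{s(\boldsymbol b)}^{-1}.\tag{11}$$
We sum over the $\binom Ns$ droplets consisting of a single group. Since $D\ln N=o(\Delta(s))$ for $s\ge d\ln^4N$, Theorem 1 follows. ∎

## IV. How long does it take to create a group?

Let $\tau_s$ be the first time at which a local sampler started at $\boldsymbol o$ has a droplet of $s$ nodes.

**Theorem 2.** *For the networks of Sec. II C, the following hold w.h.p.*

*(a) For the DC-SBM, flat or nested, and $d\ln^4N\le s\le\delta N$, we have $\ln\tau_s=(1+o(1))\Delta(s)$ with probability tending to one over the moves of the sampler.*

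*(b) For the flat NDC-SBM and $s\le\delta N$, we have $\langle\tau_s\rangle\le\exp(C\ln^2N)$.*

The lower bound in (a) is immediate. The initial distribution is bounded pointwise by the stationary weights, and every step preserves this bound. Thus $\tau_s\le t$ has probability at most $tZ_s$, and Theorem 1 applies.

For the upper bounds we need to show that the sampler can cross the barrier. We represent partitions with at most two groups by vectors $\boldsymbol x\in\{\pm1\}^N$, up to a global sign. Two vectors are *neighbors* if they differ in one coordinate.

**Lemma 2.** *Let $\mu_1,\dots,\mu_n$, with $n\le N^C$, be distributions on $\{\pm1\}^N$ such that:*

*(i) each satisfies the Poincaré inequality $\operatorname{Var}f\le C\sum_i\langle\operatorname{Var}(f|\boldsymbol x_{-i})\rangle$;*

*(ii) $\mu_{j+1}\le C\mu_j$;*

*(iii) $\mu_1(\boldsymbol o)\ge c$ and $\mu_n(\mathcal T)\ge c$;*

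*(iv) $\mu_j(\boldsymbol x)\le\Lambda W(\boldsymbol x)$ whenever $\boldsymbol x$ or one of its neighbors lies outside $\mathcal T$.*

*Then $p_{\rm esc}(\mathcal T)\ge N^{-C'}/\Lambda$ for a constant $C'$. The same holds for the NDC-SBM with $W_{\rm N}$.*

*Proof.* Let $f$ be the minimizer in Eq. (4). The sum in (i) is at most the sum of $\min\{\mu_j(\boldsymbol x),\mu_j(\boldsymbol x')\}[f(\boldsymbol x)-f(\boldsymbol x')]^2$ over neighboring pairs. Pairs inside $\mathcal T$ contribute nothing. By (iv) and property 3 of the sampler, every variance of $f$ is thus at most $V=N^C\Lambda p_{\rm esc}(\mathcal T)$.

By (ii), consecutive means of $f$ differ by at most $C\sqrt V$. By (iii), the first mean is within $C\sqrt V$ of zero and the last is within $C\sqrt V$ of one. Hence $1\le Cn\sqrt V$. ∎

We apply the lemma to $\mathcal T=\{s(\boldsymbol b)\ge s\}$, using the product distributions
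$$\mu_u(\boldsymbol x)=\prod_iu^{(1-x_i)/2}(1-u)^{(1+x_i)/2},\tag{12}$$
where $u$ increases from $1/N$ to $1/2$ in $N^3$ equal steps. Condition (i) is the Efron-Stein inequality, and (ii) and (iii) are immediate. Moreover, Eq. (11) gives
$$\mu_u(\boldsymbol x)\le\binom N{s(\boldsymbol x)}^{-1}\le N^CW_{\rm N}(\boldsymbol x).$$
Condition (iv) involves only droplets of at most $s$ nodes. It holds with $\Lambda=N^C$ for the NDC-SBM, and by Eq. (10) with $\Lambda=\exp[(1+o(1))\Delta(s)]$ for the DC-SBM. In the latter case the sum in Eq. (5) is at most $N^C$ by Theorem 1. Markov's inequality then completes (a).

For (b) we must bound the corresponding sum of $W_{\rm N}$. On $G$, a droplet of at most $\delta N$ nodes contains at most $E/4$ edges. Of the distinct entries of $\boldsymbol e$, there are $R=B(B-1)/2$ inside the droplet and $B$ others. The flat prior therefore gives these matrices a total probability of at most
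$$(E+1)^B\binom{\lfloor E/4\rfloor+R}R\binom{E+R}R^{-1}\le(E+1)^B(1+R/E)^{-3E/4}.$$
The partition prior conditioned on $B$ sums to one. By Lemma 1, the expected sum on $G$ is thus at most $\sum_{B\le N}N^{CB}\exp[-c\min(R,dN)]$. This is at most $\exp(C\ln^2N)$, since $d\gg\ln N$. Markov's inequality and Eq. (5) prove (b). ∎

## V. Reaching the planted structure

The droplets used above are random sets of nodes. It is still conceivable that a much higher barrier separates them from the planted partition in both models. We now rule this out for $a>4$.

Let $\mathcal C_\epsilon$ be the set of partitions in which some group $r$ has $|\sum_{i\in r}\sigma_i|\ge\epsilon N/2$. For two groups, this means that a fraction of at least $(1+\epsilon)/2$ of the nodes is correctly classified.

**Theorem 3.** *Consider the networks of Sec. II C with $a>4$, either prior for $\boldsymbol e$, and a local sampler. There is $\epsilon>0$ such that w.h.p.:*

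*(a) For the NDC-SBM, $p_{\rm esc}(\mathcal C_\epsilon)\ge N^{-C}$.*

*(b) For the DC-SBM,*
$$c\sqrt E\le-\ln p_{\rm esc}(\mathcal C_\epsilon)\le(\sqrt2-1+o(1))\,\pi\sqrt{4E/3}.$$

*(c) For the DC-SBM, the partitions with $s(\boldsymbol b)\le\delta N$ have posterior probability at most $\exp(-cN)$, and the mixing time is at least $\exp(c\sqrt E)$.*

The proof continues the path of Eq. (12) in two stages. First the random bisection becomes weakly assortative, without aligning with $\boldsymbol\sigma$. Then it aligns, at no further cost.

Put $y=\sum_ix_i/N$ and $z=\sum_i\sigma_ix_i/N$. Let $R_\theta(\boldsymbol x)=\prod_{(i,j)}(1+\theta x_ix_j)$, where the product runs over edges with multiplicity. We define the Ising distributions
$$\mu_{\theta,h}(\boldsymbol x)=\frac{2^{-N}R_\theta(\boldsymbol x)}{\mathcal Z(\theta,h)}\exp\Big[-\frac{\theta dN}2(y^2+\lambda z^2)+hNz\Big].\tag{13}$$
Since $\sum_{i\le j}\omega_{ij}x_ix_j=dN(y^2+\lambda z^2)/2$, we have $\mathbb E\mathcal Z(\theta,0)=1$. Choose $t\in(1/a,1/4)$ and set $\theta_0=t/\sqrt d$. Then $K=\theta_0d\lambda=ta$ exceeds one. Appendix C proves the following.

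**Lemma 3.** *W.h.p., all $\mu_{\theta,h}$ with $0\le\theta\le\theta_0$ satisfy the Poincaré inequality with a common constant. There is also $h_0>0$ such that, for each $0\le\theta\le\theta_0$ and $0\le h\le h_0$, with probability at least $1-N^{-10}$,*
$$\ln\mathcal Z(\theta,h)\ge\frac{Nh^2}{2K}+cNh^2-C\ln N.\tag{14}$$

To compare Eq. (13) with the posterior, note that $R_\theta$ depends only on $\boldsymbol e$, and has mean $(1+\theta y^2)^E$ under $\pi_{\boldsymbol b}$. Therefore $1/\pi_{\boldsymbol b}(\boldsymbol e)\ge R_\theta\exp(-\theta Ey^2)$. We also have $\binom N{s(\boldsymbol x)}\le2^N\exp(-Ny^2/2)$, and Eq. (7) gives $\theta|E-dN/2|\le N/2$. Inserting these bounds in Eq. (11),
$$W_{\rm N}(\boldsymbol x)\ge N^{-C}\mathcal Z(\theta,h)\,\mu_{\theta,h}(\boldsymbol x)\exp\Big[N\Big(\frac{\theta d\lambda}2z^2-hz\Big)\Big].\tag{15}$$

The distribution $\mu_{0,0}$ is uniform, and so is the last one in Eq. (12). From there we raise $\theta$ to $\theta_0$ at $h=0$, and then raise $h$ to $h_0$, each in $N^3$ equal steps. Consecutive distributions have bounded ratios, and w.h.p. Eq. (14) holds at every step.

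The exponent in Eq. (15) is nonnegative in the first stage, and at least $-Nh^2/(2K)$ in the second. Along both stages we therefore have
$$W_{\rm N}(\boldsymbol x)\ge N^{-C}\exp(cNh^2)\,\mu_{\theta,h}(\boldsymbol x).\tag{16}$$

By Markov's inequality, $\mathcal Z(\theta_0,0)\le N$ w.h.p. Convexity of $\ln\mathcal Z$ in $h$ and Eq. (14) then give $\langle z\rangle\ge h_0/(2K)$ under the final distribution. As $z\le1$, this distribution gives probability at least $\epsilon$ to $\mathcal C_\epsilon$, with $\epsilon=h_0/(4K)$.

Lemma 2 now proves (a). By Eq. (10) it also applies to the DC-SBM, with $\ln\Lambda=(1+o(1))\Delta(N/2)$. This is the upper bound in (b).

Every partition in $\mathcal C_\epsilon$ has $s(\boldsymbol b)\ge\epsilon N/2$, because $\boldsymbol\sigma$ is balanced. Let $s_0=\lfloor N\min(\delta,\epsilon/2)\rfloor$. Using the indicator of $s(\boldsymbol b)\ge s_0$ in Eq. (4) gives $p_{\rm esc}(\mathcal C_\epsilon)\le Z_{s_0}\le\exp(-c\sqrt E)$. This completes (b).

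Finally, Eqs. (10) and (16) at $h=h_0$ show that $\mathcal C_\epsilon$ has DC-SBM weight at least $\exp[cN-O(\sqrt E)]$, and $\sqrt E=o(N)$. The partitions with $s(\boldsymbol b)\le\delta N$ have total weight at most $N^C$. By Theorem 2, the sampler started at $\boldsymbol o$ stays among them for $\exp(c\sqrt E)$ steps with probability tending to one. This proves (c). ∎

## VI. Discussion

For the networks considered here, a term that is negligible in the weight of the planted structure controls the difficulty of reaching it. When $a>4$, the posterior rejects the one-group description by $\Omega(N)$ nats, but a sampler must first climb a barrier of $\Theta(\sqrt E)$ nats. Nesting does not remove this barrier, whereas dropping the degree correction reduces it to $O(\ln N)$.

Small collective moves do not remove it either. A chain that preserves the posterior and moves at most $\delta N/2$ nodes per step must visit $\delta N/2\le s(\boldsymbol b)\le\delta N$ on its way out. Theorem 1 again gives a waiting time of at least $\exp(c\sqrt E)$. This supports the use of agglomerative initialization [1] and of moves that split whole groups [3], to which our waiting-time bounds do not apply.

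The results are asymptotic, and we have not optimized the logarithms in Eq. (6). They do not cover bounded mean degree or growing $a$, and Theorem 3 leaves open the range $1<a\le4$ and the exact constant in (b). Theorem 3(a) bounds the probability of a successful excursion but not its duration, so it does not establish rapid mixing for the NDC-SBM.

## Appendix A: Typical networks

Fix $\boldsymbol\sigma$. The event $G$ consists of Eq. (7) and Eqs. (A1) and (A2) below. The degree bound in Eq. (7) follows from Bernstein's inequality.

For the norm we use the following result [16]. Let a symmetric $N\times N$ matrix have independent centered entries bounded by $L$, with variances summing to at most $v$ in each row. Its norm exceeds $2(1+\xi)\sqrt v+t$ with probability at most $N\exp(-c_\xi t^2/L^2)$, for fixed $\xi\in(0,1)$.

Truncating our Poisson variables at $\ln N$ changes their means, and the matrix itself with a probability, smaller than any power of $1/N$. Hence, for each fixed $\xi>0$, we have $\|\boldsymbol Y\|\le(2+\xi)\sqrt d$ except with probability $N^{-\omega(1)}$.

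For a set of nodes $U$, let $X(U)$ count the edges from $U$ to outside nodes that receive at least two edges from $U$. We require
$$X(U)\le C|U|^2d^2/N+3|U|\ln N\qquad\text{for all }|U|\le N/d.\tag{A1}$$
The numbers of edges received by outside nodes are independent Poisson variables with means at most $2d|U|/N\le2$. Thus $\mathbb E\exp X(U)\le\exp(C|U|^2d^2/N)$, and Eq. (A1) follows w.h.p. by a union bound.

Lastly, let $n=2^j\le N/2$ and $\ell_j=1+\ln(N/n)$. For all real vectors $\boldsymbol x,\boldsymbol y$ supported on a common set of $2n$ nodes, we require
$$|\boldsymbol x^{\mathsf T}\boldsymbol Y\boldsymbol y|\le C\|\boldsymbol x\|_\infty\Big(n\sqrt{d\ell_j/N}\,\|\boldsymbol y\|_2+n\ell_j\|\boldsymbol y\|_\infty\Big).\tag{A2}$$
It suffices to check sign vectors $\boldsymbol x$, and vectors $\boldsymbol y$ in a $1/2$-net of the unit ball of the norm in parentheses. Including the choice of support, there are at most $\binom N{2n}10^{2n}\le\exp(Cn\ell_j)$ cases.

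In each case $\boldsymbol x^{\mathsf T}\boldsymbol Y\boldsymbol y$ is a combination of independent centered Poisson variables. Its variance is at most $Cnd\|\boldsymbol y\|_2^2/N$, and its coefficients are at most $2\|\boldsymbol y\|_\infty$. Bernstein's inequality makes the failure probability $\exp(-C'n\ell_j)$, with $C'$ as large as we wish. Since $n\ell_j\ge\ln N$, Eq. (A2) holds w.h.p. for all $j$.

## Appendix B: Proof of Lemma 1

Given $\boldsymbol\sigma$, the likelihood ratio of the planted and null ensembles is $\Phi=\prod_{(i,j)}(1+\lambda\sigma_i\sigma_j)$. It suffices to bound the average over $\boldsymbol\sigma$ of $\mathbb E_0[\Phi1_G|\boldsymbol k,\boldsymbol e]$. We may assume that $\boldsymbol k$ is compatible with Eq. (7). In particular, $\boldsymbol\kappa=\boldsymbol k-d\boldsymbol 1$, which equals $\boldsymbol Y\boldsymbol 1$, has norm at most $3\sqrt{dN}$.

### 1. Reduction to a quadratic form

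Fix $\boldsymbol\sigma$, and let $u_r=\sum_{i\in r}k_i\sigma_i/e_r$. Given $\boldsymbol k$ and $\boldsymbol e$, the null pairing is obtained by laying out the required edges and assigning the half-edges of each group uniformly to its endpoints.

The signs at the endpoints of group $r$ are then distributed as independent signs of mean $u_r$, conditioned on their sum. The prescribed sum is the mode of a binomial distribution, so it has probability at least $1/(M+1)$. For a group of one node it has probability one. Removing the conditioning gives
$$\mathbb E_0[\Phi|\boldsymbol k,\boldsymbol e]\le(M+1)^J\exp\Big(\frac\lambda2\sum_{r,s}e_{rs}u_ru_s\Big).\tag{B1}$$

Label the largest group $0$ and put $w_i=u_{b_i}-u_0$. The vector $\boldsymbol w$ is supported on the droplet, and $\|\boldsymbol w\|_\infty\le2$. Since $\sum_re_ru_r=\boldsymbol\kappa\cdot\boldsymbol\sigma$,
$$\sum_{r,s}e_{rs}u_ru_s=\frac{(\boldsymbol\kappa\cdot\boldsymbol\sigma)^2}M+\Gamma,\qquad\Gamma=\boldsymbol w^{\mathsf T}\boldsymbol A\boldsymbol w-\frac{(\boldsymbol k\cdot\boldsymbol w)^2}M.$$
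Note that $\Gamma$ is determined by $\boldsymbol k$, $\boldsymbol e$ and $\boldsymbol\sigma$.

We substitute $\boldsymbol A=\boldsymbol Y+(d/N)(\boldsymbol 1\boldsymbol 1^{\mathsf T}+\lambda\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T})$. Both $|\boldsymbol 1\cdot\boldsymbol w|$ and $|\boldsymbol\sigma\cdot\boldsymbol w|$ are at most $\sqrt{\delta_1N}\|\boldsymbol w\|$, and $|M-dN|\le3\sqrt d\,N$. This gives
$$\Gamma\le\boldsymbol w^{\mathsf T}\boldsymbol Y\boldsymbol w+(11+a)\sqrt{\delta_1d}\,\|\boldsymbol w\|^2.$$

Let $\boldsymbol w'$ be $\boldsymbol w$ with the entries of one-node groups set to zero, so that $\|\boldsymbol w-\boldsymbol w'\|^2\le4I$. On $G$, for any $\xi>0$,
$$\boldsymbol w^{\mathsf T}\boldsymbol Y\boldsymbol w\le\boldsymbol w'^{\mathsf T}\boldsymbol Y\boldsymbol w'+\xi\sqrt d\,\|\boldsymbol w\|^2+36\sqrt d\,I/\xi.$$

### 2. Only stars can make the form large

Assume that $G$ holds. Order the support of $\boldsymbol w'$ by decreasing absolute value, breaking ties by index, and cut it into consecutive blocks $V_0,V_1,\dots$ of sizes $1,2,4,\dots$. The last block may be incomplete. The restriction $\boldsymbol w_j$ to $V_j$ satisfies $\|\boldsymbol w_j\|_\infty\le2^{-j/2}\|\boldsymbol w\|$.

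Put $\rho_j=2^j/N=\exp(1-\ell_j)\le\delta_1$. For $i\le j$, let $\chi=d\,2^{i-j}$. We call the pair $(i,j)$ *near* if $\chi\ge\ell_j^6$, and *far* otherwise. By Eq. (6), diagonal pairs are near. We bound the terms of
$$\boldsymbol w'^{\mathsf T}\boldsymbol Y\boldsymbol w'=\sum_j\boldsymbol w_j^{\mathsf T}\boldsymbol Y\Big(\boldsymbol w_j+2\sum_{i<j}\boldsymbol w_i\Big)$$
in units of $\sqrt d\,\|\boldsymbol w\|^2$.

For each $j$, apply Eq. (A2) to all near terms together. Their second vector has entries at most $2\|\boldsymbol w\|\sqrt{d/(2^j\ell_j^6)}$. They therefore contribute at most $C(\sqrt{\rho_j\ell_j}+\ell_j^{-2})\le C\ell_j^{-2}$ units.

For a far pair, let $m_{ij}$ count the nodes of $V_j$ with exactly one edge to $V_i$. We have
$$|\boldsymbol w_j^{\mathsf T}\boldsymbol Y\boldsymbol w_i|\le\|\boldsymbol w_i\|_\infty\|\boldsymbol w_j\|_\infty\big[m_{ij}+X(V_i)+2d\,2^{i+j}/N\big].$$
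Eq. (A1) applies to $V_i$, since $\rho_j\ell_j^6\le1$ for small $\delta_1$. The last two terms in brackets thus contribute at most
$$C\big(\rho_j\chi^{3/2}+\sqrt\chi\,\ln N/d+\rho_j\sqrt\chi\big)$$
units. Summing over the geometric sequence of values $\chi<\ell_j^6$ gives at most $C\ell_j^{-2}$.

We call a far pair *heavy* if $m_{ij}\ge2^j\sqrt\chi/\ell_j^3$. The degree bound always gives $m_{ij}\le2d\,2^i$. For a far pair that is not heavy, the term $m_{ij}$ therefore contributes at most $C\min(\sqrt\chi,\ell_j^{-3})$ units. The sum over such $i$ is at most $C\ell_j^{-3}\ln\ell_j\le C\ell_j^{-2}$.

If there are heavy pairs, let $i_*$ be the largest $i$ among them. Their terms $m_{ij}$ add at most $32d\,2^{i_*}$ to the quadratic form, by the degree bound and $\|\boldsymbol w\|_\infty\le2$.

Now $\sum_j\ell_j^{-2}\le C/\ln(1/\delta_1)$ and $\lambda\sqrt d=a$. Choosing $\xi=1/(32a)$, and then $\delta_1$ small, we conclude that on $G$
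$$g:=\frac\lambda2\Gamma-\frac{\|\boldsymbol w\|^2}{32}-576a^2I\le16\lambda d\,2^{i_*}.\tag{B2}$$
The right side is understood to be zero if no pair is heavy.

### 3. Stars are unlikely given the edge counts

A heavy pair has many nodes with one edge to $V_i$, but few with two. Indeed, put $n=2^j$ and $m=n\sqrt\chi/\ell_j^3$, so that $m^2/n=d\,2^i/\ell_j^6$. For small $\delta_1$ and large $N$, Eq. (A1) gives
$$X(V_i)\le d\,2^i\big(C\rho_j\ell_j^6+3\ln N/d\big)\le m^2/(32n).$$
Mark the half-edges of $V_j$ that are paired with $V_i$. On $G$, heaviness implies the following event $\mathcal H_{ij}$: at least $m$ nodes of $V_j$ have exactly one mark, and at most $m^2/(32n)$ have two or more. This event is empty unless $m\le n$.

Let $\mathbb Q$ be the conditional law of the pairing given $\boldsymbol k,\boldsymbol e$, reweighted by $\Phi$. It is invariant under permutations of half-edges that preserve their group and sign. The blocks depend only on $\boldsymbol b,\boldsymbol k,\boldsymbol\sigma$, and group and sign divide $V_j$ into at most $2J$ classes. Given the number of marks in each class, the marked sets are therefore independent and uniform.

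As in Eq. (B1), we may replace them by independent marks on the half-edges, at a cost of $(M+1)^{2J}$. Let $\alpha_v$ be the resulting probability that node $v$ has exactly one mark. Since $k_v\ge2$, the binomial formula shows that it has exactly two with probability at least $\alpha_v^2/4$.

If $\sum_v\alpha_v\le m/2$, Chernoff's bound gives probability at most $\exp(-m/6)$ to the first requirement of $\mathcal H_{ij}$. Otherwise the mean number of nodes with two or more marks is at least $m^2/(16n)$, and the second requirement has probability at most $\exp[-m^2/(128n)]$. In both cases,
$$\mathbb Q(\mathcal H_{ij})\le(M+1)^{2J}\exp\Big(-\frac{d\,2^i}{128\ell_j^6}\Big)\le(M+1)^{2J}\exp(-16\lambda d\,2^i).$$
The last step uses $\lambda\ln^6N\to0$.

The number $g$ in Eq. (B2) does not depend on the pairing. If $g>0$, then $G$ requires $\mathcal H_{ij}$ for one of $O(\ln^2N)$ pairs with $16\lambda d\,2^i\ge g$. Hence $\mathbb Q(G)\le N^{CJ}\exp(-g)$, which is also trivially true for $g\le0$. Multiplying by Eq. (B1), we obtain
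$$\mathbb E_0[\Phi1_G|\boldsymbol k,\boldsymbol e]\le N^{CJ}\exp\Big[CI+\frac{\lambda(\boldsymbol\kappa\cdot\boldsymbol\sigma)^2}{2M}+\frac{\|\boldsymbol w\|^2}{32}\Big].\tag{B3}$$

### 4. Average over the planted partition

We have $\|\boldsymbol w\|^2\le2\sum_rn_ru_r^2$, where the sum includes the largest group. Write $n_ru_r^2=(\boldsymbol v_r\cdot\boldsymbol\sigma)^2$. The vectors $\boldsymbol v_r$ have disjoint supports, and $\|\boldsymbol v_r\|^2\le2$ by Eq. (7).

The last two terms in Eq. (B3) are thus at most $\boldsymbol\sigma^{\mathsf T}\boldsymbol S\boldsymbol\sigma/2$, with
$$\boldsymbol S=\lambda\boldsymbol\kappa\boldsymbol\kappa^{\mathsf T}/M+\tfrac18\sum_r\boldsymbol v_r\boldsymbol v_r^{\mathsf T}.$$
This matrix is positive semidefinite, with norm at most $1/2$ and rank at most $I+J+1$.

Dropping the balance condition on $\boldsymbol\sigma$ costs at most a factor $N+1$. For independent signs, Gaussian linearization and $\cosh x\le\exp(x^2/2)$ bound the mean of $\exp(\boldsymbol\sigma^{\mathsf T}\boldsymbol S\boldsymbol\sigma/2)$ by $\det(\mathrm{Id}-\boldsymbol S)^{-1/2}\le2^{(I+J+1)/2}$. This proves Lemma 1. ∎

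## Appendix C: Proof of Lemma 3

We use the theorem of Eldan, Koehler and Zeitouni [11]. If $0\preceq\boldsymbol H\prec\mathrm{Id}$, the distribution on $\{\pm1\}^N$ proportional to $\exp(\boldsymbol x^{\mathsf T}\boldsymbol H\boldsymbol x/2+\boldsymbol h\cdot\boldsymbol x)$ satisfies the Poincaré inequality with constant $1/(1-\|\boldsymbol H\|)$, for every field $\boldsymbol h$. Adding a multiple of the identity to $\boldsymbol H$ does not change the distribution. It therefore suffices that $\|\boldsymbol H\|\le1/2-c$.

Fix $\boldsymbol\sigma$. With $\theta=\tanh\beta$, Eq. (13) has coupling matrix
$$\boldsymbol H=\beta\boldsymbol Y+(\beta-\theta)\,\mathbb E[\boldsymbol A|\boldsymbol\sigma].$$
The second term has norm $O(\theta^3d)=o(1)$. By Appendix A, $\|\boldsymbol H\|\le2t+o(1)$, except on an event of probability $N^{-\omega(1)}$, up to an arbitrarily small fixed error. Since $t<1/4$, this proves the first assertion.

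Outside that event, the Poincaré inequality bounds the norm of the covariance matrix of $\boldsymbol x$ by $C$. The mean of $\boldsymbol x$ vanishes at $h=0$, so integration in $h$ gives $\|\langle\boldsymbol x\rangle\|\le Ch\sqrt N$. The correlations $c_{ij}=\langle x_ix_j\rangle$ therefore satisfy $\sum_{ij}c_{ij}^2\le C(N+N^2h^4)$, and
$$\theta_0^2\sum_{i\le j}\omega_{ij}c_{ij}^2\le Cv,\qquad v=1+Nh^4.\tag{C1}$$
On the exceptional event the left side is at most $N$.

Let $F=\ln\mathcal Z(\theta,h)$. Adding an edge $(i,j)$ changes $F$ by $\ln(1+\theta c_{ij})$. The Poisson identity $\mathbb E[n\,\phi(n)]=\omega\,\mathbb E[\phi(n+1)]$ gives
$$\frac{\partial\,\mathbb EF}{\partial\theta}=\sum_{i\le j}\omega_{ij}\,\mathbb E\Big[\frac{c_{ij}}{1+\theta c_{ij}}-c_{ij}\Big]\ge-2\theta\sum_{i\le j}\omega_{ij}\,\mathbb Ec_{ij}^2.$$
Integrating from $\theta=0$ and using Eq. (C1), we find $\mathbb EF\ge N\ln\cosh h-Cv$.

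For the fluctuations we use the Poisson Poincaré inequality [17]. It states that $\operatorname{Var}\phi\le\sum_{i\le j}\omega_{ij}\mathbb E(D_{ij}\phi)^2$, where $D_{ij}\phi$ is the change in $\phi$ on adding an edge $(i,j)$. Since $|D_{ij}F|\le2\theta|c_{ij}|\le1$, we have $\operatorname{Var}F\le Cv$. A median $F_0$ is therefore within $C\sqrt v$ of the mean.

Let $\psi(u)=\mathbb P(F\le F_0-u)$, and apply the same inequality to $\phi=\min\{1,(F_0-u-F)_+/L\}$, with $u,L\ge1$. This function vanishes with probability at least $1/2$, and equals one with probability $\psi(u+L)$. Its increments vanish unless $F\le F_0-u+1$. Consequently,
$$\tfrac12\psi(u+L)\le\frac{Cv}{L^2}\,\psi(u-1)+N^{-20}.$$
We take $L$ to be a large multiple of $\sqrt v$ and iterate $O(\ln N)$ times. With probability at least $1-N^{-10}$, this gives
$$F\ge N\ln\cosh h-C(1+Nh^4)-C(1+\sqrt N\,h^2)\ln N.$$
Since $\ln\cosh h\ge h^2/2-h^4/12$ and $K>1$, Eq. (14) follows for a sufficiently small constant $h_0$. ∎

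## References

[1] T. P. Peixoto, "Nonparametric Bayesian inference of the microcanonical stochastic block model," Phys. Rev. E **95**, 012317 (2017), arXiv:1610.02703.

[2] B. Karrer and M. E. J. Newman, "Stochastic blockmodels and community structure in networks," Phys. Rev. E **83**, 016107 (2011).

[3] T. P. Peixoto, "Merge-split Markov chain Monte Carlo for community detection," Phys. Rev. E **102**, 012305 (2020).

[4] B. Zhuo and C. Gao, "Mixing time of Metropolis-Hastings for Bayesian community detection," arXiv:1811.02612.

[5] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," Proc. FOCS (2024).

[6] M. Papamichalis and R. Ruane, "Evidence thresholds of collapsed structured block models," arXiv:2601.02828.

[7] M. Jerrum, "Large cliques elude the Metropolis process," Random Struct. Algorithms **3**, 347 (1992).

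[8] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue in random regular graphs," Proc. STOC (1989).

[9] N. Madras and D. Randall, "Markov chain decomposition for convergence rate analysis," Ann. Appl. Probab. **12**, 581 (2002).

[10] F. Koehler, H. Lee, and A. Risteski, "Sampling approximately low-rank Ising models: MCMC meets variational methods," Proc. COLT (2022).

[11] R. Eldan, F. Koehler, and O. Zeitouni, "A spectral condition for spectral gap: Fast mixing in high-temperature Ising models," Probab. Theory Relat. Fields **182**, 1035 (2022).

[12] M. A. Riolo, G. T. Cantwell, G. Reinert, and M. E. J. Newman, "Efficient method for estimating the number of communities in a network," Phys. Rev. E **96**, 032310 (2017).

[13] A. Bovier and F. den Hollander, *Metastability: A Potential-Theoretic Approach* (Springer, 2015), Chap. 7.

[14] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," Phys. Rev. E **84**, 066106 (2011).

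[15] G. H. Hardy and S. Ramanujan, "Asymptotic formulae in combinatory analysis," Proc. London Math. Soc. **17**, 75 (1918).

[16] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," Invent. Math. **214**, 1031 (2018), Sec. 4.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chap. 18.
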